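# The Depth Horizon of Zeroth-Order Optimization: Sharp Limits of the Neural Zeroth-Order Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization replaces gradients by finite differences at a radius $\epsilon$. For linear models, the expected Neural Zeroth-order Kernel (NZK) equals the Neural Tangent Kernel (NTK). We show that for wide ReLU networks this agreement lasts up to depth $L\asymp\epsilon^{-2/3}$ and no further. With Gaussian directions, the input-dependent part of the NZK has size $L(1-\vartheta/\pi)^L$ up to absolute constants, where $\tan\vartheta-\vartheta=\pi\epsilon^2$. For the NTK it has size $L$. Beyond the horizon, even with unlimited directions per step, ZO training on a simple dataset is exponentially slow and then overshoots the labels by an exponentially large factor. For a broad class of direction laws, including sparse, low-rank and layerwise ones, the best achievable size is $\Theta(1+\epsilon^{-2}L^{-2})$ throughout $\epsilon^{-2/3}\le L\le\epsilon^{-2}$. A better law in this class can make the collapse polynomial, but cannot move the horizon.

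## 1 Introduction and Related Work

ZO optimization trains a model from function values and needs no backward pass (Nesterov & Spokoiny, 2017; Malladi et al., 2023). Zhang et al. (2026) introduced the NZK to describe it in function space. For linear models with independent standard directions, they proved that the expected NZK is the NTK of first-order (FO) training (Jacot et al., 2018). They also defined the NZK of a linearized network, and proposed a finite-difference form of ReLU homogeneity as a bridge to practical networks. Li et al. (2026) bounded the kernel error caused by using finitely many directions, setting aside the error caused by the radius. Neither work determines how deep a network can be before the two kernels separate.

The closest work on depth concerns signal propagation (Schoenholz et al., 2017; Li & Saad, 2019). In particular, our correlation map $T$ is the one that Pretorius et al. (2018) derived for multiplicative activation noise. They obtain a depth scale from its slope at the fixed point, under an exponential ansatz that they report is least accurate for weak noise. We need bounds on the tangent kernel that are uniform in noise and depth. The noiseless asymptotics are known (Hayou et al., 2019; Xiao et al., 2020), as is lazy training of Gaussian-smoothed networks with one hidden layer (Clerico et al., 2021; Clerico & Guedj, 2023).

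Our contributions are: **(1)** matching upper and lower bounds on the Gaussian NZK at every depth; **(2)** a closed form for ZO training of the nonlinear network, showing exponential delay and exponential overshoot; **(3)** a bound for general direction laws, valid at every finite width, with constructions that attain it at large width.

## 2 Preliminary

For a unit input $x\in\mathbb R^n$, $n\ge2$, consider the network with $L\ge1$ hidden layers of width $m$:
$$a_0=x,\qquad h_l=W_la_{l-1},\qquad a_l=\sqrt{2/m}\,\phi(h_l),\qquad f(x;\theta)=h_{L+1}\in\mathbb R.$$
Here $\phi$ is the ReLU, and $\theta=(W_1,\dots,W_{L+1})$ is initialized with independent $\mathcal N(0,1)$ entries. Thus $\epsilon$ is measured relative to the size of a weight. Following Zhang et al. (2026, Section 3.2), the expected NZK for a random direction $u$ is
$$\mathcal K(x,x')=\langle\Phi(x),\Phi(x')\rangle,\qquad \Phi(x)=\mathbb E_u\Big[\frac{f(x;\theta+\epsilon u)-f(x;\theta-\epsilon u)}{2\epsilon}\,u\Big].$$
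For $\epsilon=0$ we set $\Phi=\nabla_\theta f$, which gives the NTK. We measure how well the kernel separates two inputs by
$$\operatorname{gap}(x,x')=\tfrac12\,\mathbb E_\theta\|\Phi(x)-\Phi(x')\|^2.$$
This is an upper bound on the expected smallest kernel eigenvalue of any dataset containing $x$ and $x'$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. In limits $m\to\infty$, all other parameters are fixed.

## 3 Depth Horizon of the Neural Zeroth-Order Kernel

### 3.1 Collapse of the kernel under Gaussian directions

For $0\le\epsilon\le1$, define $\vartheta=\vartheta(\epsilon)\in[0,\pi/2)$ by
$$\tan\vartheta-\vartheta=\pi\epsilon^2.$$
Then $\vartheta<1.36$ and $\vartheta\asymp\epsilon^{2/3}$. As $\epsilon\to0$, we have $\vartheta/\pi\sim\gamma\epsilon^{2/3}$ with $\gamma=(3/\pi^2)^{1/3}$.

**Theorem 1.** *Let $u\sim\mathcal N(0,I)$ and $0\le\epsilon\le1$. As $m\to\infty$, $\mathcal K(x,x')$ converges in mean square to a deterministic limit $H_\epsilon(\langle x,x'\rangle)$. For all $L\ge1$,*
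$$\Delta_\epsilon:=H_\epsilon(1)-H_\epsilon(0)\asymp L\Big(1-\frac\vartheta\pi\Big)^L,\qquad H_\epsilon(0)\asymp\frac{(1+\epsilon^2)^L\,L}{1+L\vartheta}.\tag{1}$$
*For unit inputs with Gram matrix $G$, the limiting kernel matrix $\mathbf H_\epsilon$ satisfies*
$$\lambda_{\min}(G)\,\Delta_\epsilon I\ \preceq\ \mathbf H_\epsilon-H_\epsilon(0)\mathbf 1\mathbf 1^\top\ \preceq\ \lambda_{\max}(G)\,\Delta_\epsilon I.\tag{2}$$
*If $\epsilon^2L^3\le1$, then $\sup_{|\rho|\le1}|H_\epsilon(\rho)-H_0(\rho)|\lesssim\epsilon L^{3/2}\Delta_0$.*

Put $\tau=\epsilon^{2/3}L$. When $\tau\to0$, the NZK agrees with the NTK. When $\epsilon\to0$ and $\tau\to\infty$, it becomes exponentially close to rank one. Its condition number on $N\ge2$ orthonormal inputs is then $Ne^{(\gamma+o(1))\tau}$, compared with $\Theta(N)$ for the NTK.

To see where the exponent comes from, follow two independently perturbed forward passes whose activations form an angle $\psi$. Each layer adds order $\epsilon^2$ to $\psi^2$, and the ReLU removes order $\psi^3$. These effects balance at $\psi=\vartheta$, where a fraction $\vartheta/\pi$ of the gates disagree in every layer.

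The collapse comes long before the perturbation inflates the output variance, which takes $\epsilon^{-2}$ layers. For example, a radius of $10^{-3}$ on weights of size $0.02$ gives $\epsilon=0.05$. Then $\pi/\vartheta\approx11$, while $\epsilon^{-2}=400$.

### 3.2 Evolution of the nonlinear network

Let $x_1,\dots,x_N$ be orthonormal, with labels $y_i=\pm1$ summing to zero. Let $\mathcal L(\theta)=\frac1{2N}\sum_i(f(x_i;\theta)-y_i)^2$. We train the network itself, averaging exactly over Gaussian directions:
$$\theta_{k+1}=\theta_k-\eta\,\mathbb E_u\Big[\frac{\mathcal L(\theta_k+\epsilon u)-\mathcal L(\theta_k-\epsilon u)}{2\epsilon}\,u\Big].\tag{3}$$
This is the large-batch regime of the closed forms in Zhang et al. (2026). At $\epsilon=0$ it means gradient descent. We track the mean margin $\mu_k=\frac1N\sum_iy_if(x_i;\theta_k)$. By Cauchy–Schwarz, $\mathcal L(\theta_k)\ge\frac12(1-\mu_k)^2$.

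**Theorem 2.** *Let $0\le\epsilon\le1$. Define $\tilde\epsilon\ge0$ by $(1+\tilde\epsilon^2)^2=1+\epsilon^2$, and put $\tilde\vartheta=\vartheta(\tilde\epsilon)$. For fixed $\eta>0$ and $k$, as $m\to\infty$,*
$$\mu_k=\mu_0+(1-\bar\mu_0)M_k+o_P(1),\qquad M_k=\Lambda\Big[1-\Big(1-\frac{\eta\Delta_\epsilon}N\Big)^k\Big],$$
*where*
$$\Lambda=\frac{\Delta_{\tilde\epsilon}}{\Delta_\epsilon}\asymp\Big(\frac{\pi-\tilde\vartheta}{\pi-\vartheta}\Big)^L.$$
*The random variables $\mu_0,\bar\mu_0$ depend only on the initialization, and $\lim_m\mathbb E(\mu_0^2+\bar\mu_0^2)\lesssim1/(NL^2)$.*

**Corollary 3.** *Suppose the step size is stable, meaning $\eta\lambda_{\max}(\mathbf H_\epsilon)<2N$. As $\epsilon\to0$ and $\tau\to\infty$, reaching $M_k\ge1/2$ requires*
$$k\ge N\exp\big((2^{-1/3}\gamma-o(1))\tau\big),$$
*and*
$$\lim_{k\to\infty}M_k=\Lambda=\exp\big(((1-2^{-1/3})\gamma+o(1))\tau\big).$$

Gradient descent has $\Lambda=1$ and, with a suitable stable step size, reaches $M_k\ge1/2$ in $O(N)$ steps at every depth. Beyond the horizon, ZO training takes exponentially longer. It then overshoots, and its eventual loss is at least $(\frac12-o_P(1))\Lambda^2$, with the width sent to infinity first.

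The reason is that (3) fits the smoothed network $\mathbb E_uf(\cdot\,;\theta+\epsilon u)$. The unperturbed network responds $\Lambda$ times more strongly to the same parameter change. Rescaling the output can undo the excess margin, but the smoothed network still converges at the exponentially small rate $\eta\Delta_\epsilon/N$.

### 3.3 Extension to general direction laws

For linear models, the expected NZK sees the direction law only through a few moments. In deep networks the law matters much more, so we optimize over it.

Call a direction $u=(U_1,\dots,U_{L+1})$ *admissible* if there is a random variable $\xi$, with $(u,\xi)$ independent of $\theta$, such that:

- given $\xi$, the blocks $U_l$ are independent, and each has the same law as its negative;
- given $\xi$, the entries of $U_l$ are uncorrelated with common variance $s_l^2(\xi)$;
- $\mathbb Es_l^2=1$ for each $l$, and $\epsilon^2\sum_ls_l^2\le4$ almost surely.

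These conditions imply $\mathbb Euu^\top=I$. The last one keeps the variance of the perturbed output bounded. The law may depend on $m$, $L$ and $\epsilon$, and no higher moments are assumed. For $L\le\epsilon^{-2}$, the class includes independent unit-variance Gaussian, Laplace, Student and Rademacher entries. It also includes sparse directions, low-rank directions, and perturbing one random layer at a time.

**Theorem 4.** *Let $0<\epsilon\le1/2$. For every admissible law, every width $m$, and all unit inputs,*
$$\operatorname{gap}(x,x')\lesssim1+\frac1{\epsilon^2L^2}+\frac1{\epsilon^2m}.\tag{4}$$
*Conversely, if $\epsilon^{-2/3}\le L\le\epsilon^{-2}$, there are admissible laws with*
$$\liminf_{m\to\infty}\operatorname{gap}(e_1,e_2)\gtrsim1+\frac1{\epsilon^2L^2}.$$

The limiting NTK gap is $\Delta_0\asymp L$. Once $m\ge L^2$, every admissible law retains at most a fraction $O(\tau^{-3}+1/L)$ of it. The obstruction is that $f(x)-f(x')$ has size $1/L$, while its gradient has norm $\sqrt L$. A difference quotient can reproduce that slope only if $\epsilon\lesssim L^{-3/2}$.

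For $\epsilon^{-2/3}\le L\le1/\epsilon$, an optimal law is simple: toss a coin, and perturb either the last $\epsilon^{-2/3}$ layers or all the others. Its gap is exponentially larger in $\tau$ than that of the standard Gaussian law, although both have the same mean and covariance.

## 4 Conclusion

For wide ReLU networks, the agreement between the expected NZK and the NTK ends at depth $\epsilon^{-2/3}$. Past that depth, the gap decays exponentially for Gaussian directions and polynomially for the best admissible law. These results concern plain fully connected networks. Theorems 1 and 2 take the width to infinity first. Theorem 4 bounds the kernel, and is not a query lower bound for arbitrary adaptive algorithms.

# Appendix

## A Additional Discussions

### A.1 Two correlated wide networks

For standard Gaussians $X,X'$ with correlation $q$, Cho & Saul (2009) give
$$\kappa(q):=2\mathbb E\phi(X)\phi(X')=\frac{\sqrt{1-q^2}+(\pi-\arccos q)q}\pi,\qquad \kappa'(q)=2\mathbb P(X,X'>0)=1-\frac{\arccos q}\pi.$$
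The function $\kappa$ is increasing and convex, satisfies $\kappa(q)\ge q$, and has nonnegative Taylor coefficients. For $t\in(0,1]$ and $|\rho|\le1$, put $T=t\kappa$ and define
$$q_0=t\rho,\quad q_{l+1}=T(q_l),\qquad \Theta_0=\rho,\quad\Theta_{l+1}=\kappa(q_l)+T'(q_l)\Theta_l.\tag{5}$$

Throughout, $\nabla f$ is the backpropagation vector with $\phi'(0)=0$. It gives the derivative of $f$ almost everywhere along every segment in parameter space. The next lemma uses the standard conditioning and gate-counting arguments (Arora et al., 2019; Allen-Zhu et al., 2019).

**Lemma 5.** *Let $\theta,\theta'$ be jointly Gaussian, each standard, with cross-covariance $tI$. Run the two networks on unit inputs $x,x'$ with $\langle x,x'\rangle=\rho$. As $m\to\infty$, the following hold in $p$-th mean for every finite $p$:*

1. *$\|a_l\|\to1$ and $t\langle a_l,a_l'\rangle\to q_l$.*
2. *$\langle\nabla f(x;\theta),\nabla f(x';\theta')\rangle\to\Theta_L$.*
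3. *$\sup_{\|\delta\|\le R}\|\nabla f(x;\theta+\delta)-\nabla f(x;\theta)\|\to0$ for each fixed $R$.*

### A.2 Derivation of the limiting kernels

For Gaussian $u$, integration by parts gives $\Phi(x)=\mathbb E_u\nabla f(x;\theta+\epsilon u)$. Set $t=1/(1+\epsilon^2)$. For independent $u,u'$, the vectors $\sqrt t(\theta+\epsilon u)$ and $\sqrt t(\theta+\epsilon u')$ are standard with cross-covariance $tI$. Since $\nabla f$ is positively homogeneous of degree $L$, Lemma 5 gives
$$\langle\nabla f(x;\theta+\epsilon u),\nabla f(x';\theta+\epsilon u')\rangle\to H_\epsilon(\rho):=t^{-L}\Theta_L(\rho).\tag{6}$$
Averaging over $u,u'$ shows that $\mathcal K(x,x')\to H_\epsilon(\rho)$ in mean square.

The pair $\theta$, $\sqrt t(\theta+\epsilon u)$ has cross-covariance $\sqrt t\,I$, and $\sqrt t=1/(1+\tilde\epsilon^2)$. The homogeneity factor is now $t^{-L/2}$, so
$$\langle\nabla f(x;\theta),\Phi(x')\rangle\to H_{\tilde\epsilon}(\rho).\tag{7}$$

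## B Detailed Proofs

### B.1 Proof of Lemma 5

All quantities in the lemma are bounded by a polynomial in $R$ and $\max_l\|W_l\|_{\rm op}/\sqrt m$, taken over both networks. This maximum has bounded moments uniformly in $m$. It therefore suffices to prove convergence in probability.

Given the earlier layers, the pairs $(h_{l,i},h'_{l,i})$ are i.i.d. Gaussian. Their variances are $\|a_{l-1}\|^2,\|a'_{l-1}\|^2$ and their covariance is $t\langle a_{l-1},a'_{l-1}\rangle$. Induction and Chebyshev's inequality give part 1. They also give $\frac2m\operatorname{tr}(D_lD_l')\to\kappa'(q_{l-1})$, where $D_l=\operatorname{diag}\phi'(h_l)$.

The gradient with respect to $W_l$ is $p_la_{l-1}^\top$, where
$$p_{L+1}=1,\qquad p_l=\sqrt{2/m}\,D_lW_{l+1}^\top p_{l+1}.$$
Fix $l\le L$, write $W=W_{l+1}$, and let $P$ project onto $\operatorname{span}(a_l,a_l')$. Take an independent copy $(V,V')$ of $(W,W')$. Set $\widetilde W=W(I-P)+VP$, and define $\widetilde W'$ likewise. This pair has the law of $(W,W')$. It is independent of the other layers and of $(WP,W'P)$, hence of $(D_l,D_l',p_{l+1},p'_{l+1})$.

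The difference $(W-\widetilde W)^\top p_{l+1}=PW^\top p_{l+1}-PV^\top p_{l+1}$ has norm $O_P(1)$. For the second term, this follows from the independence of $V$ and $\operatorname{rank}P\le2$. For the first, write $W^\top p_{l+1}=BW_{L+1}^\top$, where $\|B\|_{\rm op}=O_P(1)$ and $(P,B)$ is independent of $W_{L+1}$, and use the same argument.

The vectors $\widetilde W^\top p_{l+1}$ and $\widetilde W'^\top p'_{l+1}$ have conditionally i.i.d. Gaussian coordinate pairs. Consequently,
$$\langle p_l,p_l'\rangle=T'(q_{l-1})\langle p_{l+1},p'_{l+1}\rangle+o_P(1),\qquad\|W^\top p_{l+1}\|_\infty=O_P(\sqrt{\log m}).$$
Summing $\langle p_l,p_l'\rangle\langle a_{l-1},a'_{l-1}\rangle$ over the layers proves part 2.

For part 3, all bounds are uniform over $\|\delta\|\le R$. By forward induction, $h_l$ moves by $O_P(1)$ and $a_l$ by $O_P(m^{-1/2})$ in Euclidean norm. A gate can flip only if $|h_{l,i}|\le m^{-1/3}$ or that coordinate moves by more than $m^{-1/3}$. Each case covers $O_P(m^{2/3})$ coordinates. By the sup-norm bound, these flips contribute $O_P(m^{-1/6}\sqrt{\log m})$ to the change in $p_l$. The change in $W_{l+1}$ contributes $O_P(m^{-1/2})$, and the change in $p_{l+1}$ is multiplied by $O_P(1)$. Backward induction finishes the proof. $\blacksquare$

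### B.2 Proof of Theorem 1

Convergence was shown in A.2. Assume $\epsilon>0$. The constants below are absolute, so the estimates extend to $\epsilon=0$ by continuity at each fixed depth.

By the definition of $\vartheta$, the point $q_*=\cos\vartheta$ is fixed by $T$. Put
$$\chi=T'(q_*)=t(1-\vartheta/\pi),\qquad\omega_l=\vartheta+\frac1{l+1}.$$
We have $q_*\asymp1$, $\chi\ge1/4$ and $1-\chi\asymp\vartheta$. Hence $\chi^l\asymp1$ for $l\le1/\vartheta$, and $\sum_{k\le l}\chi^{k/2}\lesssim1/\omega_l$.

Let $q_l^+$ and $q_l^-$ be the orbits in (5) for $\rho=1$ and $\rho=0$, and put $\psi_l^\pm=\arccos q_l^\pm$. By monotonicity, $0\le q_l^-<q_*<q_l^+<1$, and $q_l^-$ increases. We use twice that $\arccos$ is concave on $[0,1]$, so its average over an interval is at least the average of its endpoint values.

**Step 1: the upper orbit.** The secant slope of $T$ on $[q_*,1]$ is at most $1-\vartheta/(2\pi)$. By convexity, the same holds on $[q_*,q_l^+]$. The chord bound for $\arccos$ then gives
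$$0\le\vartheta-\psi_l^+\le\vartheta\,\frac{q_l^+-q_*}{1-q_*}\le\vartheta\Big(1-\frac\vartheta{2\pi}\Big)^l.$$
Thus $\sum_l(\vartheta-\psi_l^+)\le2\pi$. Since $T'(q_k^+)/\chi=1+(\vartheta-\psi_k^+)/(\pi-\vartheta)$,
$$\chi^{l-j}\le\prod_{k=j}^{l-1}T'(q_k^+)\le e^4\chi^{l-j}.\tag{8}$$
Convexity also gives $q_{l+1}^+-q_*\le T'(q_l^+)(q_l^+-q_*)$. Combining this with (8) and the chord bound yields
$$q_l^+-q_*\lesssim\vartheta^2\chi^l,\qquad\vartheta-\psi_l^+\lesssim\vartheta\chi^l.\tag{9}$$

**Step 2: the lower orbit.** Put $d_l=q_*-q_l^-$ and $b_l=\psi_l^--\vartheta$, so that $d_l\asymp b_l\psi_l^-$. The average of $\arccos$ on $[q_l^-,q_*]$ lies between $\vartheta+b_l/2$ and $\vartheta+b_l$. Therefore
$$d_{l+1}=\chi d_l(1-\beta_l),\qquad\beta_l\asymp b_l,\qquad\beta_l\le\tfrac12.$$
The sequence $v_l=(\chi^l/d_l)^{1/2}$ is increasing, starts at $v_0\asymp1$, and satisfies
$$v_{l+1}-v_l\asymp b_lv_l\asymp\chi^{l/2}\sqrt{b_l/\psi_l^-}.$$
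Summing gives $v_l\lesssim1/\omega_l$.

For the reverse bound, take $j=\min\{l,\lfloor1/\vartheta\rfloor\}$. If $b_j\le\vartheta$, then $d_j\lesssim\vartheta^2$, so $v_j\gtrsim1/\vartheta$. Otherwise $b_k/\psi_k^-\ge1/2$ for all $k\le j$, so $v_j\gtrsim j+1$. In both cases $v_l\ge v_j\gtrsim1/\omega_l$.

Using $(\psi_l^-)^2\asymp1-q_l^-\asymp\vartheta^2+d_l$, we conclude that
$$d_l\asymp\omega_l^2\chi^l,\qquad\psi_l^-\asymp\omega_l,\qquad b_l\asymp\omega_l\chi^l.\tag{10}$$

**Step 3: the constant part.** We have $1/\pi\le\kappa(q_l^-)\le1$ and $1-C\omega_l\le T'(q_l^-)\le\chi$. The upper bounds give $\Theta_l(0)\le\sum_{k<l}\chi^k\lesssim1/\omega_l$.

For the lower bound, note that $\Theta_1(0)=1/\pi$ and $1/\omega_{l+1}\le1/\omega_l+1$. If $\Theta_l(0)\ge c/\omega_l$ with $c$ small enough, then
$$\Theta_{l+1}(0)\ge\frac1\pi+\frac c{\omega_l}-Cc\ge\frac c{\omega_{l+1}}.$$
Hence $\Theta_l(0)\asymp1/\omega_l$ for $l\ge1$. This proves the second estimate in (1).

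**Step 4: the gap.** The difference $g_l=\Theta_l(1)-\Theta_l(0)$ satisfies $g_0=1$ and
$$g_{l+1}=T'(q_l^+)g_l+\big[\kappa(q_l^+)-\kappa(q_l^-)\big]+\frac t\pi(\psi_l^--\psi_l^+)\Theta_l(0).$$
By (9) and (10), the bracket is nonnegative and $O(\chi^l)$. By the same estimates and Step 3, the last term is $\asymp\chi^l$ for $l\ge1$; it is zero for $l=0$. Unrolling with (8) gives $g_L\asymp L\chi^L$. Multiplying by $t^{-L}$ proves the first estimate in (1).

**Step 5: the remaining claims.** By (5), $\Theta_L$ is a power series in $(t,\rho)$ with nonnegative coefficients summing to $L+1$. Thus $\mathbf H_\epsilon-H_\epsilon(0)\mathbf1\mathbf1^\top$ is a nonnegative combination of the Hadamard powers $G^{\circ k}$, $k\ge1$, with total weight $\Delta_\epsilon$. Since $G$ has unit diagonal, the Schur product theorem gives $\lambda_{\min}(G)I\preceq G^{\circ k}\preceq\lambda_{\max}(G)I$. This proves (2).

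Now let $\epsilon^2L^3\le1$. By nonnegativity of the coefficients, the absolute change in $\Theta_L(\rho)$ on replacing $t$ by $1$ is largest at $\rho=1$. Since $q_l^+\ge t^{l+1}$, we have $\psi_l^+\lesssim\epsilon\sqrt L$ for $l\le L$. Each of the $L+1$ terms obtained by unrolling $\Theta_L(1)$ is therefore at least $1-C\epsilon L^{3/2}$. Finally, $t^{-L}=1+O(\epsilon^2L)$ and $\Delta_0\asymp L$. $\blacksquare$

### B.3 Proofs of Theorem 2 and Corollary 3

Let $F^u\in\mathbb R^N$ be the outputs at $\theta_0+\epsilon u$, and let $J^u$ be their Jacobian, with rows $J_i^u$. Bars denote averages over $u$. Put $\bar\mu_0=y^\top\bar F/N$.

The expectation in (3) equals $\mathbb E_u\nabla\mathcal L(\theta_k+\epsilon u)$. The norms of $F^u$ and $J^u$ have bounded moments uniformly in $m$. By Lemma 5(3), homogeneity and Hölder's inequality,
$$N\,\mathbb E_u\nabla\mathcal L(\theta_0+\delta+\epsilon u)=\mathbb E_u\big[(J^u)^\top(F^u+J^u\delta-y)\big]+o_P(1)\tag{11}$$
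in norm, uniformly over $\|\delta\|\le R$.

Let $\Sigma_i$ be the covariance of $J_i^u$ given $\theta_0$. Centering a function of $(u,u')$ in each variable is an orthogonal projection that annihilates constants. Hence, by (6),
$$\|\Sigma_i\|_F^2=\mathbb E_{u,u'}\langle J_i^u-\bar J_i,J_i^{u'}-\bar J_i\rangle^2\le\mathbb E_{u,u'}\big(\langle J_i^u,J_i^{u'}\rangle-H_\epsilon(1)\big)^2=o_P(1).$$
For any scalar $Z$, we have $\|\mathbb E_u[(J_i^u-\bar J_i)Z]\|^2\le\|\Sigma_i\|_{\rm op}\mathbb E_uZ^2$. The right side of (11) is therefore $\bar J^\top(\bar F+\bar J\delta-y)+o_P(1)$.

Since $\bar J\bar J^\top\to\mathbf H_\epsilon$, induction on $k$ gives $\theta_k-\theta_0=\bar J^\top\alpha_k+o_P(1)$, where
$$\alpha_0=0,\qquad\alpha_{k+1}=\alpha_k-\frac\eta N(\bar F+\mathbf H_\epsilon\alpha_k-y).$$
These displacements are bounded in probability, which justifies using (11) at each step.

The inputs are orthonormal and the labels are balanced, so $\mathbf H_\epsilon y=\Delta_\epsilon y$. Thus
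$$\frac{y^\top\alpha_k}N=\frac{1-\bar\mu_0}{\Delta_\epsilon}\Big[1-\Big(1-\frac{\eta\Delta_\epsilon}N\Big)^k\Big].$$
By Lemma 5(3) and (7), the unperturbed outputs move by $\mathbf H_{\tilde\epsilon}\alpha_k+o_P(1)$. Multiplying by $y^\top/N$ gives the formula for $\mu_k$. The estimate for $\Lambda$ follows from (1).

The output is homogeneous of degree $L+1$. Lemma 5(1), (9) and (10) therefore give
$$\lim_m\mathbb E\bar\mu_0^2=\frac{t^{-L-1}(q_L^+-q_L^-)}N\lesssim\frac{\omega_L^2e^{-L\vartheta/\pi}}N\lesssim\frac1{NL^2}.$$
The case $\epsilon=0$ gives the same bound for $\mu_0$. This proves Theorem 2.

For Corollary 3, we have $\lambda_{\max}(\mathbf H_\epsilon)=NH_\epsilon(0)+\Delta_\epsilon$. Stability gives $\eta\Delta_\epsilon/N<2$ and $\eta<2/H_\epsilon(0)$. Hence $M_k\to\Lambda$, and by (1),
$$M_k\le\frac{k\eta\Delta_{\tilde\epsilon}}N\lesssim\frac kN(1+L\vartheta)\Big(1-\frac{\tilde\vartheta}\pi\Big)^L.$$
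Both claims now follow from $\vartheta/\pi\sim\gamma\epsilon^{2/3}$ and $\tilde\vartheta\sim2^{-1/3}\vartheta$. $\blacksquare$

### B.4 Proof of Theorem 4

For vectors $a,a'$ with norms $r,r'$, split $\|a-a'\|^2=A+Q$ into its angular and radial parts:
$$A=2(rr'-\langle a,a'\rangle),\qquad Q=(r-r')^2.$$
The next lemma shows that a symmetric isotropic perturbation cannot stop the ReLU from contracting the angular part.

**Lemma 6.** *Let $W$ be a standard Gaussian matrix with $m$ rows. Let $V$ be independent of $W$, with the same law as $-V$ and with uncorrelated entries of variance $\sigma^2\le4$. Apply $a\mapsto\sqrt{2/m}\,\phi((W+V)a)$ to fixed vectors $a,a'$, and mark the resulting quantities by $+$. Then $\mathbb Er_+^2=(1+\sigma^2)r^2$, and*
$$\mathbb EA_+\le(1+\sigma^2)\Big(A-\frac{cA^{3/2}}{\sqrt{rr'}}\Big),\qquad\mathbb EQ_+\le(1+\sigma^2)Q+4\Big(\sigma^2+\frac1m\Big)A.$$
*The fraction is read as zero when $rr'=0$.*

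*Proof.* The first identity follows from symmetry and settles the case $rr'=0$.

For the angular bound, homogeneity lets us take unit vectors at an angle $\psi$. Let $h,h'$ be the two pre-activations of one neuron. By symmetry,
$$2\mathbb E\phi(h)\phi(h')=\mathbb E\phi(hh')=(1+\sigma^2)\cos\psi+\mathbb E\phi(-hh').$$
Projecting that row of $W$ and of $V$ onto $(a\pm a')/2$ gives
$$-hh'=(Y+b')^2-(X+b)^2.$$
Here $X,Y$ are independent centered Gaussians with variances $v=\cos^2(\psi/2)$ and $1-v$. The pair $(b,b')$ is independent of them, and $\mathbb Eb^2=\sigma^2v$.

Condition on $(b,b')$. Then $|Y+b'|$ stochastically dominates $|Y|$. The density of $|X+b|$ is at least $e^{-b^2/(2v)}$ times that of $|X|$. Jensen's inequality now gives
$$\mathbb E\phi(-hh')\ge e^{-\sigma^2/2}\,\mathbb E\phi(Y^2-X^2)=e^{-\sigma^2/2}\,\frac{\sin\psi-\psi\cos\psi}\pi\gtrsim\psi^3.$$
The equality uses $\mathbb E\phi(Y^2-X^2)=\kappa(\cos\psi)-\cos\psi$, which is the symmetry identity at $\sigma=0$. If $v=0$, then $X=b=0$ and no density comparison is needed. Since $\mathbb Er_+r_+'\le1+\sigma^2$ and $A\le\psi^2$, the angular bound follows.

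For the radial bound, let $\hat a,\hat a'$ be the normalized vectors. The function $\nu(h)=\sqrt{2/m}\,\|\phi(h)\|$ is $\sqrt{2/m}$-Lipschitz. Expanding the square gives
$$\mathbb EQ_+=(1+\sigma^2)Q+rr'\,\mathbb E(Z_1+Z_2)^2,$$
where
$$Z_1=\nu(W\hat a+V\hat a)-\nu(W\hat a'+V\hat a),\qquad Z_2=\nu(W\hat a'+V\hat a)-\nu(W\hat a'+V\hat a').$$
The Lipschitz bound gives $\mathbb EZ_2^2\le2\sigma^2\|\hat a-\hat a'\|^2$.

For standard Gaussian vectors $z,z'$ with cross-covariance $\rho I$ and Lipschitz $g$, we have $\mathbb E(g(z)-g(z'))^2\le2(1-\rho)\mathbb E\|\nabla g(z)\|^2$. This follows from the Hermite expansion and $1-\rho^k\le k(1-\rho)$. Applied conditionally on $V$, it gives $\mathbb EZ_1^2\le\frac2m\|\hat a-\hat a'\|^2$. Finally, $rr'\|\hat a-\hat a'\|^2=A$. $\blacksquare$

**Upper bound.** Run the network with weights $\theta+\epsilon u$ on both inputs, and condition on $\xi$. Put $\sigma_l=\epsilon s_l$ and $\Gamma_l=\prod_{k\le l}(1+\sigma_k^2)\le e^4$. Lemma 6 gives $\mathbb Er_lr_l'\le\Gamma_l$, so Hölder's inequality yields
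$$\mathbb E\big[A_l^{3/2}/\sqrt{r_lr_l'}\big]\ge(\mathbb EA_l)^{3/2}/\sqrt{\Gamma_l}.$$
Hence $\bar A_l=\mathbb EA_l/\Gamma_l$ satisfies $\bar A_{l+1}\le\bar A_l-c\bar A_l^{3/2}$, with $\bar A_0\le4$. While $\bar A_l$ is positive, $\bar A_l^{-1/2}$ increases by at least $c/2$ per layer. Thus $\bar A_l\lesssim(l+1)^{-2}$.

Since $Q_0=0$, the radial bound gives $\mathbb EQ_L\lesssim\sum_{l=1}^L(\sigma_l^2+1/m)\,l^{-2}$. The output layer multiplies the expected squared distance by $1+\sigma_{L+1}^2\le5$. Averaging over $\xi$, with $\mathbb E\sigma_l^2=\epsilon^2$, we obtain
$$\mathbb E\big(f(x;\theta+\epsilon u)-f(x';\theta+\epsilon u)\big)^2\lesssim L^{-2}+\epsilon^2+m^{-1}.\tag{12}$$

By symmetry, $\Phi(x)=\epsilon^{-1}\mathbb E_u[f(x;\theta+\epsilon u)u]$. The coordinates of $u$ are orthonormal random variables. Bessel's inequality therefore bounds $2\operatorname{gap}(x,x')$ by $\epsilon^{-2}$ times the left side of (12). This proves (4).

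**A law attaining $\epsilon^{-2}L^{-2}$.** Let $j=\lfloor\epsilon^{-2/3}\rfloor$, so that $1\le j\le L$. With probability $1/2$, fill the last $j+1$ blocks of $u$ with independent $\mathcal N(0,2)$ entries and set the rest to zero. Otherwise do the reverse. This law is admissible because $2\epsilon^2(L+1)\le4$.

The last $j+1$ blocks of $\Phi(x)$ form the Gaussian ZO feature, at radius $\sqrt2\epsilon$, of a depth-$j$ network with input $a_{L-j}(x)$. The proof of Lemma 5 treats each layer separately, and applies unchanged when the first $L-j$ layers have correlation $1$. With $t=1/(1+2\epsilon^2)$ in (5), it gives
$$\liminf_m\operatorname{gap}(e_1,e_2)\ge\Theta_j(1)-\Theta_j(\rho_*),\qquad\rho_*=\kappa^{\circ(L-j)}(0),$$
where we dropped the factor $t^{-j}\ge1$. By (10) at radius zero, $1-\rho_*\gtrsim L^{-2}$.

Note that $L\ge2$. For $\rho\in[1-L^{-2},1]$ and $l\le j$, the inequality $q_l\ge t^{l+1}\rho$ gives $1-q_l\le5/j^2$. Hence
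$$T'(q_l)\ge\max\{1/4,\,1-C/j\},\qquad T''(q_l)=\frac t{\pi\sqrt{1-q_l^2}}\gtrsim j.$$
Every product of at most $j$ factors $T'(q_l)$ is thus $\gtrsim1$. It follows that $\Theta_l\gtrsim l+1$ and $\partial_\rho q_l\gtrsim1$. Differentiating (5) yields
$$\partial_\rho\Theta_{l+1}\ge T'(q_l)\,\partial_\rho\Theta_l+cj(l+1).$$
So $\partial_\rho\Theta_j\gtrsim j^3\asymp\epsilon^{-2}$ on this interval. Since $\Theta_j$ increases on $[0,1]$, integration gives $\Theta_j(1)-\Theta_j(\rho_*)\gtrsim\epsilon^{-2}L^{-2}$.

**A law attaining the constant term.** With probability $\epsilon^2$, set one uniformly random entry of $U_1$ to $\pm\sqrt{nm}/\epsilon$, with a uniform sign, and set the rest of $u$ to zero. Otherwise set $U_1=0$ and give the other blocks independent $\mathcal N(0,1/(1-\epsilon^2))$ entries. This law is admissible, with $\xi$ recording which case occurs.

The $(i,1)$ entry of the first block of $\Phi(e_2)$ is zero. For $\Phi(e_1)$ it equals $(f_+-f_-)/(2\sqrt{nm})$, where $f_\pm$ is the output at $e_1$ after shifting that weight by $\pm\sqrt{nm}$. The later layers preserve second moments, so $\mathbb Ef_+^2\to1+2n$ and $\mathbb Ef_-^2\to1$. Summing over $i$ and using the reverse triangle inequality gives
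$$\liminf_m\operatorname{gap}(e_1,e_2)\ge\frac{(\sqrt{1+2n}-1)^2}{8n}\gtrsim1.$$
The better of the two laws proves the converse statement. $\blacksquare$
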